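\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\TRUE}{\mathrm{TRUE}}
\newcommand{\FALSE}{\mathrm{FALSE}}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}

\begin{document}

\title{A Short Proof that Computing Minimal Unsatisfiable LTL Formulas
is FPSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give short proofs of the following results of Hantry, Sa\"is and Hacid:
(1) finding a Minimal Unsatisfiable weakening of an LTL formula (MU-search)
and finding a Minimal False subformula of a closed QCNF (MF-search) are
FPSPACE-complete, and (2) recognizing Minimal Unsatisfiable LTL formulas is
PSPACE-complete. For (1), we write one formula for each possible letter at
each position of the output of a polynomial-space machine, and combine them
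so that every minimal weakening retains exactly the correct letters. For (2),
we conjoin a formula with its own negation. The same constructions settle the
search and decision problems of Inherent Vacuity for single occurrences.
All reductions use logarithmic space.
\end{abstract}

\section{Introduction}

A Minimal Unsatisfiable formula (MU) explains why a specification in Linear
Temporal Logic (LTL) has no model \cite{Schuppan12}. One weakens the
specification $f$, by replacing subformula occurrences with constants, for as
long as it stays unsatisfiable. The possible outcomes form the set $MU(f)$.
Two problems arise.

\medskip\noindent
\begin{minipage}[t]{0.47\textwidth}
\centering
{\bf MU-decision}\\
{\bf input}: an LTL formula $f$\\
{\bf output}: whether $f$ is a MU.
\end{minipage}\hfill
\begin{minipage}[t]{0.47\textwidth}
\centering
{\bf MU-search}\\
{\bf input}: an LTL formula $f$\\
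{\bf output}: an element of $MU(f)$,\\ or `no' if $f$ is satisfiable.
\end{minipage}
\medskip

For propositional CNF, the decision problem is $D^P$-complete \cite{PW88}. Its
analogue for quantified CNF (QCNF), the recognition of Minimal False formulas
(MF), is PSPACE-complete \cite{KZ06}. Algorithms that extract unsatisfiable
cores of temporal formulas can be found in \cite{SchuppanTR,Roveri22}. The
related notion of inherent vacuity is due to Fisman et al.\ \cite{FKSV08}.
Hantry, Sa\"is and Hacid \cite{HSH12} proved that MU-search and MF-search are
FPSPACE-complete and that MU-decision is PSPACE-complete, and deduced the
complexity of inherent vacuity for single occurrences. Theirs is the only
earlier proof for MU-search that we know. It goes from the search for a model
of a QBF to MF-search, and from there to LTL through the model checking
reduction of \cite{DS98}. A weakening can damage that encoding. The Kripke
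structure is therefore extended by several families of protective branches,
and a long case analysis determines which occurrences a MU may lose.

In this paper we reprove all these results. Our reduction to MU-search needs
no QBF, no Kripke structure and no protection, because it never asks {\em how}
an encoding has been weakened. It only asks {\em whether anything is left of
it}. For instance, the only MU of
\[
\big((p\wedge\neg p)\wedge q\big)\ \vee\ \big(r\wedge(s\wedge\neg s)\big)
\quad\text{is}\quad
\big((p\wedge\neg p)\wedge \TRUE\big)\ \vee\
\big(\TRUE\wedge(s\wedge\neg s)\big).
\]
In each disjunct, the surviving variables show which of the two conjuncts was
unsatisfiable. With PSPACE-hard formulas as conjuncts, a single MU answers
polynomially many PSPACE questions, and these determine the whole output of a
polynomial-space machine.

Several ingredients have precedents. Reading the answers to parallel queries
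off one inclusion-maximal solution is an idea used at the level of NP by Chen
and Toda \cite{CT95}; see \cite{MJ14} for the query complexity of minimal
sets. Papadimitriou and Wolfe \cite{PW88} combine instances of minimal
unsatisfiability by disjunction. The proof for MF-search in \cite{HSH12} also
reads its answer off the surviving literals, there by means of a property of
universal variables from \cite{KZ06}. For MU-decision we adapt Liberatore's
way of making clauses irredundant with fresh variables \cite{Liberatore05}.
Our encoding of Turing machines is a variant of the standard one \cite{SC85},
with clauses in the style of \cite{Fisher91}.

Section 2 fixes the definitions. Section 3 treats MF-search, MU-decision and
MU-search in turn, with inherent vacuity as corollaries. The main result is
Theorem~\ref{thm:search}; its lower bound uses only Lemmas~\ref{lem:blocks}
and~\ref{lem:clauses}. Section 4 concludes.

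\section{Preliminaries}

\noindent{\bf Complexity}\smallskip

\noindent
A search problem is a relation $R\subseteq\Sigma^*\times\Sigma^*$ in which
every $x$ has a {\em solution}, that is, some $y$ with $R(x,y)$. It is in
FPSPACE if solutions have length polynomial in $|x|$ and a deterministic
polynomial-space machine computes a solution for each $x$. A logspace reduction
from $R$ to $R'$ consists of two logspace functions. The first maps $x$ to an
instance $x'$ of $R'$. The second maps $x$ and an {\em arbitrary} solution for
$x'$ to a solution for $x$. For decision problems we use logspace many-one
reductions. Logspace functions are closed under composition, and PSPACE is
closed under complement.

\medskip\noindent{\bf LTL and QCNF}\smallskip

\noindent
LTL formulas are built from propositional variables, $\TRUE$ and $\FALSE$ with
$\neg,\wedge,\vee$ and the temporal operators $\X$ (next), $\F$ (eventually),
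$\G$ (always), $\mathcal U$ (until) and $\mathcal W$ (weak until). They have
the usual semantics over linear structures $\M$, which give each variable a
truth value at each time $t\in\mathbb N$. A model of $f$ is a structure in
which $f$ holds at time $0$, and $f\equiv g$ means that $f$ and $g$ have the
same models. A formula is in Negation Normal Form (NNF) if $\neg$ is applied
only to variables. When we speak of the literals of such a formula, we count
$\neg p$ as one literal and do not count the $p$ inside it.

A closed QCNF is a conjunction of clauses preceded by Boolean quantifiers that
bind all its variables. For closed QCNFs, `unsatisfiable' means `false'. We
rely on two classical theorems.
\begin{itemize}
\item Satisfiability, and hence equivalence, of LTL formulas is decidable in
polynomial space \cite{SC85}.
\item Truth of closed QCNFs is PSPACE-complete under logspace reductions
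\cite{SM73,Papadimitriou94}. Clauses may be assumed nonempty. This is needed
only for MF-search.
\end{itemize}

\noindent{\bf Weakening and Minimal Unsatisfiable formulas}\smallskip

\noindent
An {\em occurrence} in $f$ is a node of the syntax tree of $f$. It is positive
if it lies below an even number of negations, and negative otherwise. We write
$f[o\leftarrow h]$ for the result of replacing the occurrence $o$ by $h$.

\begin{definition}[Weakening]
A basic weakening of an LTL formula replaces one positive occurrence by
$\TRUE$ or one negative occurrence by $\FALSE$. A basic weakening of a QCNF
deletes one clause. A weakening results from zero or more basic weakenings,
and it is proper if it differs from the original formula. Strengthenings of
LTL formulas are defined in the same way, with $\TRUE$ and $\FALSE$ exchanged.
\end{definition}

\begin{definition}[Minimal Unsatisfiable formula]
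An unsatisfiable formula is a MU if all its proper weakenings are satisfiable.
$MU(f)$ is the set of weakenings of $f$ that are MUs. For closed QCNFs we
write MF in place of MU, and define MF-search accordingly.
\end{definition}

\begin{definition}[Inherent vacuity for single occurrences]
An LTL formula is inherently vacuous if it is equivalent to one of its proper
strengthenings. Given $f$, INVac-search asks for a strengthening of $f$ that
is equivalent to $f$ and is not inherently vacuous.
\end{definition}

All connectives except $\neg$ are monotone. So a formula implies its
weakenings and is implied by its strengthenings. In particular, minimality and
vacuity can be tested on {\em basic} weakenings and strengthenings alone.

In \cite{HSH12} the MU problems are posed for NNF formulas, and only positive
occurrences are replaced. For NNF formulas this gives the same MUs and the
same sets $MU(f)$. Indeed, the only other step turns a literal $\neg p$ into
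$\neg\FALSE$. This is equivalent to turning it into $\TRUE$, and $\neg\FALSE$
cannot remain in a MU, since it can be replaced by
$\TRUE$.\footnote{We take $\G$ and $\F$ as primitive. Reading them as
$A\,\mathcal W\,\FALSE$ and $\TRUE\,\mathcal U A$ is harmless for the same
reason. In an NNF formula, the only new proper step produces
$A\,\mathcal W\,\TRUE$, which is equivalent to $\TRUE$.}
{\em When weakening an NNF formula, we therefore only replace positive
occurrences by $\TRUE$.}

\section{Complexity results}

All upper bounds come from the usual deletion procedure. Minimality and
vacuity are decided by linearly many satisfiability or equivalence tests, so
both are in PSPACE. For MU-search and MF-search, answer `no' if the input is
satisfiable. Otherwise apply proper basic weakenings that preserve
unsatisfiability until none is left. Each step deletes a clause (QCNF), or
lowers the number of occurrences that are neither a positive $\TRUE$ nor a
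negative $\FALSE$ (LTL). The syntax tree never grows, so the procedure stops
and uses polynomial space. For INVac-search, do the same with proper basic
strengthenings that preserve equivalence. Only the lower bounds remain to be
proved.

The search problems share one preparation, which splits an output into its
letters.

\begin{lemma}[Blocks]\label{lem:blocks}
Let $\mathcal C$ be a class of formulas, closed under renaming of variables,
whose unsatisfiability problem is PSPACE-hard. Let $R$ be an FPSPACE problem
over $\Sigma$, and let $\Delta=\Sigma\cup\{\#\}$ with $\#$ a new letter. From
$x$ one can compute in logspace a number $n\geq1$ and formulas
$B_{i,a}\in\mathcal C$ for $1\leq i\leq n$ and $a\in\Delta$, called blocks,
such that:
\begin{enumerate}
\item every variable of $B_{i,a}$ carries the tag $(i,a)$, so distinct blocks
share no variable;
\item for each $i$ there is exactly one letter $w_i$ such that $B_{i,w_i}$ is
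unsatisfiable;
\item erasing the letters $\#$ from $w=w_1\cdots w_n$ gives a solution for $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a deterministic polynomial-space machine for $R$, and a polynomial bound
$n=n(|x|)\geq 1$ on the length of its output. Let $w$ be its output on $x$,
padded with $\#$ to length $n$. The language
$\{(x,i,a) : 1\leq i\leq n,\ w_i=a\}$ is in PSPACE: run the machine and look
at position $i$. Take a logspace reduction from this language to
unsatisfiability in $\mathcal C$. Apply it to each triple $(x,i,a)$ in turn,
and append $(i,a)$ to every variable name that it prints. \qed
\end{proof}

We say that a formula {\em spells} $w$ if the tags occurring in it are exactly
$(1,w_1),\ldots,(n,w_n)$. In a QCNF we look only at the clauses. Given a
formula that spells $w$, a logspace machine prints a solution for $x$: for
$i=1,\ldots,n$, it scans for a tag $(i,a)$ and prints $a$ unless $a=\#$. Thus,
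{\em to prove FPSPACE-hardness, it suffices to assemble the blocks in logspace
into an instance all of whose solutions spell $w$.}

\medskip\noindent{\bf Searching for a Minimal False QCNF}

\begin{theorem}[MF-search]\label{thm:mf}
MF-search for closed QCNFs is FPSPACE-complete.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:blocks} to closed QCNFs with nonempty clauses. Let $Q$ be
the concatenation of the quantifier prefixes of all blocks. Take fresh
untagged variables $s_1,\ldots,s_n$, and put $S=s_1\vee\cdots\vee s_n$ and
\[
\Phi=\exists s_1\cdots\exists s_n\,Q\,
\Big(S\wedge\bigwedge_{i,a}\ \bigwedge_{C\text{ clause of }B_{i,a}}
(\neg s_i\vee C)\Big).
\]
Let $\Psi$ be a weakening of $\Phi$. Let $\Psi_{i,a}$ be the weakening of
$B_{i,a}$ that keeps the clauses $C$ for which $\Psi$ keeps $\neg s_i\vee C$.
If $\Psi$ lacks $S$, it is true: set every $s_i$ to false. Otherwise, since
the blocks share no variable, each prefix can be moved back to its own block,
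and
\[
\Psi\ \equiv\ \exists s_1\cdots\exists s_n
\Big(S\wedge\bigwedge_{i,a}(\neg s_i\vee\Psi_{i,a})\Big)
\ \equiv\ \bigvee_i\bigwedge_a\Psi_{i,a}.
\]
For $a\neq w_i$, the formula $\Psi_{i,a}$ weakens a true formula and so is
true. Hence $\Psi$ is false iff it keeps $S$ and every $\Psi_{i,w_i}$ is
false. In particular $\Phi$ is false. A false $\Psi$ keeps a clause from each
block $B_{i,w_i}$, and a minimal one keeps no clause from any other block. So
every element of $MF(\Phi)$ spells $w$. \qed
\end{proof}

\noindent{\bf Recognizing Minimal Unsatisfiable LTL formulas}\smallskip

\noindent
A {\em temporal clause} is a formula built from literals with $\vee$, $\X$ and
$\G$, in which no variable occurs twice. We need the classical hardness of LTL
in the following form, and include the proof for completeness.

\begin{lemma}\label{lem:clauses}
Unsatisfiability of conjunctions of at least two temporal clauses is
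PSPACE-hard.
\end{lemma}

\begin{proof}
Let a deterministic one-tape machine decide a PSPACE language. On input $x$,
its head stays in the cells $0,\ldots,N-1$, where $N\geq3$ is polynomial in
$|x|$. A halting configuration is repeated forever. Let $u_t(j)\in\Gamma$ be
the content of cell $j$ at time $t$, together with the state if the head is
there. There is a fixed map $\delta:\Gamma^3\to\Gamma$ with
\[
u_{t+1}(j)=\delta\big(u_t(j-1),u_t(j),u_t(j+1)\big).
\]
We take cell indices modulo $N$, which is harmless because the head never
moves off either end. Let $f$ be the conjunction of the temporal clauses
\begin{gather*}
p_{j,u_0(j)},\qquad
\G\big(\neg p_{j-1,\alpha}\vee\neg p_{j,\beta}\vee\neg p_{j+1,\gamma}\vee
q_{j,\delta(\alpha,\beta,\gamma)}\big),\\
\G\big(\neg q_{j,\alpha}\vee\X p_{j,\alpha}\big),\qquad
\G\,\neg p_{j,\eta},
\end{gather*}
for all cells $j$, all $\alpha,\beta,\gamma\in\Gamma$, and all $\eta\in\Gamma$
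that contain the accepting state. It is computable in logspace. By induction
on $t$, every model of $f$ makes $p_{j,u_t(j)}$ true at time $t$ for all $j$.
So $f$ is unsatisfiable if the machine accepts $x$. If it does not, we obtain
a model by making $p_{j,\alpha}$ true at time $t$ iff $\alpha=u_t(j)$, and
$q_{j,\alpha}$ true at time $t$ iff $\alpha=u_{t+1}(j)$. \qed
\end{proof}

\begin{theorem}[MU-decision]\label{thm:dec}
MU-decision is PSPACE-complete. It is hard even for inputs that are
unsatisfiable and in NNF.
\end{theorem}

\begin{proof}
Let $f=c_1\wedge\cdots\wedge c_m$, $m\geq2$, be a conjunction of temporal
clauses. With fresh variables $y_1,\ldots,y_m$, put
\[
d_0=y_1\vee\cdots\vee y_m,\qquad d_j=c_j\vee y_j\quad(1\leq j\leq m),\qquad
g=d_0\wedge d_1\wedge\cdots\wedge d_m .
\]
Let $\overline g$ be the NNF of $\neg g$, obtained by exchanging $\wedge$ and
$\vee$, turning $\G$ into $\F$, and complementing the literals. The formula
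$\omega=g\wedge\overline g$ is unsatisfiable, in NNF, and computable in
logspace. By Lemma~\ref{lem:clauses}, it suffices to show that $\omega$ is a
MU iff $f$ is satisfiable.

\smallskip\noindent
{\bf A.} {\em Suppose $f$ is unsatisfiable.} A model of
$d_1\wedge\cdots\wedge d_m$ falsifies some $c_j$, so it satisfies $y_j$ and
hence $d_0$. Thus $g[d_0\leftarrow\TRUE]\equiv g$, and $\omega$ is not a MU.

\smallskip\noindent
{\bf B.} {\em Suppose $f$ is satisfiable.} Let $\ell$ be an occurrence of a
literal in $g$, say in $d_j$. No variable occurs twice in $d_j$, so there is a
structure $\M$ in which all literals of $d_j$ are false at all times. We
choose its other variables so that every $d_k$ with $k\neq j$ holds regardless
of the variables of $d_j$:
\begin{itemize}
\item if $j\geq1$, make $y_k$ true for all $k\in\{1,\ldots,m\}\setminus\{j\}$,
which also satisfies $d_0$ because $m\geq2$;
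\item if $j=0$, interpret the variables of $f$ as in a model of $f$.
\end{itemize}
Let $\M'$ be $\M$ with the variable of $\ell$ flipped at all times. In both
structures the variables of $d_j$ are constant in time, so $d_j$ is evaluated
as the plain disjunction of its literals. Therefore
\[
\M\vDash g[\ell\leftarrow\TRUE]\wedge\neg g
\qquad\text{and}\qquad
\M'\vDash g\wedge\neg\big(g[\ell\leftarrow\FALSE]\big).
\]
Up to equivalence, these two formulas are obtained from $\omega$ by putting
$\TRUE$ in place of $\ell$ in $g$, and in place of its complement in
$\overline g$, respectively. So replacing any one literal of $\omega$ by
$\TRUE$ gives a satisfiable formula. Every positive occurrence $o$ of $\omega$
contains a literal $\ell'$, and $\omega[o\leftarrow\TRUE]$ is a weakening of
$\omega[\ell'\leftarrow\TRUE]$. It is thus satisfiable too, and $\omega$ is a
MU. \qed
\end{proof}

\begin{corollary}
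Deciding inherent vacuity for single occurrences is PSPACE-complete.
\end{corollary}

\begin{proof}
Take $g$ as above. The basic strengthenings of $\neg g$ are the negations of
the basic weakenings of $g$, together with $\FALSE\equiv\neg\TRUE$. So
$\neg g$ is inherently vacuous iff $g[o\leftarrow\TRUE]\equiv g$ for some
positive occurrence $o$. If $f$ is unsatisfiable, part A provides such an $o$.
If $f$ is satisfiable, there is none: for a literal $\ell$ inside $o$, the
structure $\M$ of part B satisfies $g[o\leftarrow\TRUE]$ but not $g$. \qed
\end{proof}

\noindent{\bf Searching for a Minimal Unsatisfiable LTL formula}

\begin{theorem}[MU-search]\label{thm:search}
MU-search is FPSPACE-complete. It is hard even for unsatisfiable NNF formulas
whose only temporal operators are $\X$ and $\G$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:blocks} to the class of Lemma~\ref{lem:clauses}, and put
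\[
f=\bigvee_{i=1}^{n}\ \bigwedge_{a\in\Delta}B_{i,a}.
\]
This formula is computable in logspace. It is unsatisfiable, because its
$i$-th disjunct has the unsatisfiable conjunct $B_{i,w_i}$. We show that every
$g\in MU(f)$ spells $w$.

Let $g_{i,a}$ be what remains of $B_{i,a}$ in $g$, with $g_{i,a}=\TRUE$ if the
whole block lies within a replaced occurrence. Then $g_{i,a}$ is a weakening
of $B_{i,a}$, and $g\equiv\bigvee_i\bigwedge_a g_{i,a}$. Hence
$\bigwedge_a g_{i,a}$ is unsatisfiable for every $i$.

{\em Each tag $(i,w_i)$ occurs in $g$.} Satisfiable formulas over disjoint
sets of variables have a common model, obtained by superposing their models.
So for each $i$ some $g_{i,a}$ is unsatisfiable. For $a\neq w_i$, the formula
$g_{i,a}$ weakens a satisfiable formula and is satisfiable. Thus $g_{i,w_i}$
is unsatisfiable. It must contain a variable, since a formula built from
$\TRUE$ with $\wedge,\vee,\X,\G$ is valid.

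{\em No other tag occurs in $g$.} Suppose that $g_{i,a}$ contains a variable,
with $a\neq w_i$. Replacing $g_{i,a}$ by $\TRUE$ is then a proper weakening of
$g$. It leaves $g_{1,w_1},\ldots,g_{n,w_n}$ untouched, so the result is still
unsatisfiable. This contradicts the minimality of $g$. \qed
\end{proof}

\begin{corollary}
INVac-search for single occurrences is FPSPACE-complete.
\end{corollary}

\begin{proof}
With $f$ as above, $\neg f$ is valid. Its strengthenings are $\FALSE$ and the
formulas $\neg g$ with $g$ a weakening of $f$. Those equivalent to $\neg f$
are the $\neg g$ with $g$ unsatisfiable. For the same reason, such a $\neg g$
is inherently vacuous iff $g$ has an unsatisfiable proper weakening. So the
solutions for $\neg f$ are the formulas $\neg g$ with $g\in MU(f)$, and they
all spell $w$. \qed
\end{proof}

\section{Conclusion}

We have reproved that MF-search, MU-search and INVac-search are
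FPSPACE-complete, and that MU-decision and inherent vacuity are
PSPACE-complete, with vacuity taken for single occurrences as in
\cite{HSH12}. The lower bound for MU-search uses little about LTL:
satisfiability is PSPACE-hard, formulas can be combined with $\wedge$ and
$\vee$, and formulas over disjoint variables can be satisfied independently.
It does not depend on how the unsatisfiable blocks are minimized, since
discarding the satisfiable ones already reveals the output.

\begin{thebibliography}{99}

\bibitem{CT95}
Z.-Z. Chen and S.~Toda.
\newblock The complexity of selecting maximal solutions.
\newblock {\em Inf. Comput.}, 119(2), 1995.

\bibitem{DS98}
S.~Demri and Ph.~Schnoebelen.
\newblock The complexity of propositional linear temporal logics in simple
cases.
\newblock In {\em STACS}, pages 61--72, 1998.

\bibitem{Fisher91}
M.~Fisher.
\newblock A resolution method for temporal logic.
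\newblock In {\em IJCAI}, 1991.

\bibitem{FKSV08}
D.~Fisman, O.~Kupferman, S.~Sheinvald-Faragy, and M.~Y. Vardi.
\newblock A framework for inherent vacuity.
\newblock In {\em HVC 2008}, LNCS 5394, pages 7--22.

\bibitem{HSH12}
F.~Hantry, L.~Sa\"is, and M.-S. Hacid.
\newblock On the complexity of computing minimal unsatisfiable LTL formulas.
\newblock arXiv:1203.3706; ECCC TR12-069, 2012.

\bibitem{KZ06}
H.~Kleine B\"uning and X.~Zhao.
\newblock Minimal false quantified Boolean formulas.
\newblock In {\em SAT}, 2006.

\bibitem{Liberatore05}
P.~Liberatore.
\newblock Redundancy in logic I: CNF propositional formulae.
\newblock {\em Artif. Intell.}, 163(2), 2005.
\newblock See Lemmas 4 and 5 of arXiv:cs/0211031.

\bibitem{MJ14}
J.~Marques-Silva and M.~Janota.
\newblock On the query complexity of selecting few minimal sets.
\newblock ECCC TR14-031, 2014.

\bibitem{Papadimitriou94}
C.~H. Papadimitriou.
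\newblock {\em Computational Complexity}.
\newblock Addison-Wesley, 1994.

\bibitem{PW88}
C.~H. Papadimitriou and D.~Wolfe.
\newblock The complexity of facets resolved.
\newblock {\em J. Comput. Syst. Sci.}, 37(1), 1988.

\bibitem{Roveri22}
M.~Roveri, C.~Di~Ciccio, C.~Di~Francescomarino, and C.~Ghidini.
\newblock Computing unsatisfiable cores for LTLf specifications.
\newblock arXiv:2203.04834, 2022.

\bibitem{Schuppan12}
V.~Schuppan.
\newblock Towards a notion of unsatisfiable and unrealizable cores for LTL.
\newblock {\em Sci. Comput. Program.}, 77(7--8), 2012.

\bibitem{SchuppanTR}
V.~Schuppan.
\newblock Extracting unsatisfiable cores for LTL via temporal resolution.
\newblock arXiv:1212.3884, 2012.

\bibitem{SC85}
A.~P. Sistla and E.~M. Clarke.
\newblock The complexity of propositional linear temporal logics.
\newblock {\em J. ACM}, 32(3), 1985.

\bibitem{SM73}
L.~J. Stockmeyer and A.~R. Meyer.
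\newblock Word problems requiring exponential time: Preliminary report.
\newblock In {\em STOC}, pages 1--9, 1973.

\end{thebibliography}

\end{document}
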